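\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\MDA}{\mathcal{D}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bzero}{\boldsymbol{0}}

\title{An Elementary Proof of the Limit Theorem for\\
Multivariate Maxima with a Random Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
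\maketitle

\begin{abstract}
Hashorva, Padoan and Rizzelli identified the max-stable attractor of the pair
formed by a random sample size and the componentwise maximum of that many
independent random vectors. We prove their theorem, at full strength, by a
short direct argument. An exact formula expresses the joint exceedance
probability through the tail of the sample size on a bounded interval. When the
tail index is below one, the limit follows by dominated convergence. All other
cases, including index one and the Gumbel domain, follow from a single
two-sided bound. The proof needs no Tauberian theorem, no transformation of the
margins and no limit theorem for sums. The norming constants are those of the
underlying observations, taken at an explicit index.
\end{abstract}

\noindent\textbf{MSC:} Primary 60G70; secondary 60F05.

\noindent\textbf{Keywords:} Domain of attraction; Extremal dependence;
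Multivariate max-stable distribution; Random sample size; Truncated mean.

\section{Introduction and background}\label{sec:intro}

Max-stable distributions describe the joint behaviour of the largest values of
several dependent quantities in a large sample. This paper concerns what
happens to that description when the observations come in groups of random
size, and only the size and the componentwise maximum of each group are
recorded.

We begin with notation and the classical setting. Operations and inequalities
between vectors act on each coordinate. For a univariate distribution function
$F$ we put $\bar F=1-F$, and $a_n\sim b_n$ means $a_n/b_n\to1$. Let
$\bX_1,\bX_2,\ldots$ be independent and identically distributed (iid) random
vectors in $\R^d$ with distribution $F_{\bX}$. For a multivariate extreme-value
distribution $G$, we write $F_{\bX}\in\MDA(G)$ if there are $\ba_k>\bzero$ and
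$\bb_k\in\R^d$ such that
\begin{equation}\label{eq:doa}
\lim_{k\to\infty}F_{\bX}^k(\ba_k\bx+\bb_k)=G(\bx),\qquad \bx\in\R^d.
\end{equation}
This is the same as weak convergence, because $G$ is continuous. We use the
elementary fact that, for $p_n\in[0,1]$ and $v\in[0,\infty)$,
\begin{equation}\label{eq:poisson}
p_n^n\to e^{-v}\quad\Longleftrightarrow\quad n(1-p_n)\to v.
\end{equation}

Now let $N$, with distribution $F_N$, be a positive integer-valued random
variable independent of the $\bX_i$'s, and set
\[
\bM_N=\max(\bX_1,\ldots,\bX_N).
\]
Maxima with a random sample size were studied by \citet{Berman} and
\citet{BN}. For $d=1$ and $\E(N)<\infty$, \citet{BMZ} give a short point-process
proof that $M_N$ stays in the domain of attraction of the observations, even
when $N$ is a stopping time. The attractor of the pair $(\bM_N,N)$ was found by
\citet[Theorem 2.1]{HPR}, for $F_N$ in a Fr\'echet or in the Gumbel domain. They
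showed that $\bM_N$ and $N$ are asymptotically dependent exactly when $N$ has
tail index $\alpha<1$, and they based on this an estimator of the extremal
dependence of the unobserved vectors.

Their proof, the only one we know of in print, has three stages. First, the
margins of $F_{\bX}$ are made Pareto, and norming constants are built for each
extreme-value type. Second, the limit for $\bM_N$ alone is obtained from the
behaviour of the Laplace transform of $N$ near zero, which is different for
$\alpha<1$, for $\alpha=1$ and for lighter tails. Third, that transform is
compared with $\bar F_N$, in order to find the limit law of $\bM_N$ given that
$N$ is large.

Our purpose is to replace these stages by one computation. Instead of splitting
the joint probability into a marginal and a conditional part, we keep the
constraint $N\le u$ throughout. Then only the values of $\bar F_N$ on $[0,u]$
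enter, and the limit can be taken directly. The distribution $F_{\bX}$ is used
only through \eqref{eq:doa}. The one result quoted from extreme-value theory is
Gnedenko's description of the Fr\'echet domain, recalled in
\eqref{eq:gnedenko}.

Section~\ref{sec:main} states the theorem, with explicit norming constants, and
explains the idea of the proof. Section~\ref{sec:disc} relates the argument to
earlier ones. The complete proof is in the Appendix.

\section{Main Results}\label{sec:main}

Let $\Phi_\alpha(y)=\exp(-y^{-\alpha})$, $y>0$, $\alpha>0$, and
$\Lambda(y)=\exp(-e^{-y})$, $y\in\R$, be the Fr\'echet and Gumbel distributions.
Suppose that $F_N\in\MDA(H)$ with $H=\Phi_\alpha$ or $H=\Lambda$, and fix
$\kappa_n>0$ and $\varrho_n\in\R$ such that
\begin{equation}\label{eq:doaN}
\lim_{n\to\infty}F_N^n(\kappa_ny+\varrho_n)=H(y),\qquad y\in\R.
\end{equation}
By \citet{Gnedenko}, see also \citet[Proposition 1.11]{Resnick}, if
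$H=\Phi_\alpha$ then $\bar F_N$ is everywhere positive,
\begin{equation}\label{eq:gnedenko}
\lim_{t\to\infty}\bar F_N(st)/\bar F_N(t)=s^{-\alpha},\qquad s>0,
\end{equation}
and the constants in \eqref{eq:doaN} can be chosen with $\varrho_n=0$. We make
this choice.

\subsection{Domains of Attraction}

We distinguish two regimes:
\[
\text{(I)}\ \ H=\Phi_\alpha\text{ with }\alpha\in(0,1);\qquad\qquad
\text{(II)}\ \ H=\Phi_\alpha\text{ with }\alpha\ge1,\text{ or }H=\Lambda.
\]
Let $\Gamma$ be the Gamma function and
$\gamma(a,w)=\int_0^wt^{a-1}e^{-t}\diff t$. Define
\begin{equation}\label{eq:kn}
k_n=
\begin{cases}
\bigl\lceil\Gamma^{1/\alpha}(1-\alpha)\,\kappa_n\bigr\rceil,&\text{in regime (I)},\\[3pt]
\bigl\lceil n\,\E\{\min(N,\kappa_n+\varrho_n)\}\bigr\rceil,&\text{in regime (II)}.
\end{cases}
\end{equation}
We shall see that $k_n\to\infty$. Any nonpositive initial terms are replaced
by $1$.

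\begin{theo}[\citealp{HPR}]\label{theo:main}
Let $F_{\bX}\in\MDA(G)$ and $F_N\in\MDA(H)$, where $H=\Phi_\alpha$, $\alpha>0$,
or $H=\Lambda$. Put $\bc_n=\ba_{k_n}$ and $\bd_n=\bb_{k_n}$. For every
$\bx\in\R^d$ and every $y$ with $H(y)>0$,
\[
\lim_{n\to\infty}\prob^n\left(\frac{\bM_N-\bd_n}{\bc_n}\le\bx,\
\frac{N-\varrho_n}{\kappa_n}\le y\right)=Q(\bx,y),
\]
where $Q(\bx,y)=0$ if $G(\bx)=0$, and otherwise:
\begin{enumerate}
\item if $H=\Phi_\alpha$, then
\begin{equation}\label{eq:Qfre}
-\ln Q(\bx,y)=
\begin{cases}
y^{-\alpha}e^{-y\sigma}+\sigma^\alpha\,\gamma(1-\alpha,y\sigma),&\alpha\in(0,1),\\
-\ln G(\bx)+y^{-\alpha},&\alpha\ge1,
\end{cases}
\end{equation}
with $\sigma=-\ln G(\bx)/\Gamma^{1/\alpha}(1-\alpha)$;
\item if $H=\Lambda$, then
\begin{equation}\label{eq:Qgum}
-\ln Q(\bx,y)=-\ln G(\bx)+e^{-y}.
\end{equation}
\end{enumerate}
\end{theo}

Letting $\bx\to\boldsymbol{\infty}$ shows that the last margin of $Q$ is $H$.
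Letting $y\to\infty$ shows that the first $d$ coordinates have distribution
$\exp\{-(-\ln G)^\alpha\}$ in regime (I) and $G$ in regime (II). If
$\E(N)<\infty$, then $k_n\sim n\,\E(N)$. At $\alpha=1$ the mean may be infinite.
For instance, $\prob(N>j)=1/(j+1)$, $j=0,1,\ldots$, gives $\kappa_n=n$ and
$k_n\sim n\ln n$.

\subsection{A Probabilistic Interpretation}

This subsection is motivation only, and the proof does not rely on it. Fix a
threshold $\bz$ with $\lambda=-\ln F_{\bX}(\bz)\in(0,\infty)$. The first index
$i$ for which $\bX_i\not\le\bz$ is distributed as $\lceil T\rceil$, where $T$ is
exponential with rate $\lambda$ and independent of $N$. The event
$\{\bM_N\le\bz,\,N\le u\}$ fails when $N$ reaches that index or exceeds $u$.
Hence
\begin{equation}\label{eq:clock}
1-\prob(\bM_N\le\bz,\,N\le u)=\E\bigl\{\bar F_N(\min(u,T))\bigr\}.
\end{equation}
In the theorem, $u=\kappa_ny+\varrho_n$ and $T$ is of order $k_n$. In regime (I)
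these two scales agree, and \eqref{eq:clock} leads to
\[
-\ln Q(\bx,y)=\E\bigl\{\min(y,W/\sigma)^{-\alpha}\bigr\},
\]
with $W$ standard exponential. This is the first line of \eqref{eq:Qfre}. In
regime (II), $k_n$ is much larger than $u$, so the density of $T$ is almost
constant on $[0,u]$. The right-hand side of \eqref{eq:clock} is then close to
$\bar F_N(u)+\lambda\,\E\{\min(N,u)\}$. This sum accounts both for the product
form of $Q$ and for the choice \eqref{eq:kn}. The regimes are separated by
whether or not $-\ln H$ is integrable near the left endpoint of $H$, which is why
the change occurs at $\alpha=1$.

\section{Discussion}\label{sec:disc}

\noindent\textbf{Relation to earlier arguments.}
The theorem is due to \citet{HPR}; our contribution is the proof. The closest
step in their argument is an integration by parts over $(u,\infty)$, in the
proof of their Lemma A.3. Our formula \eqref{eq:key} is its counterpart over
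$(0,u)$. The gain is that \eqref{eq:key} gives the whole joint probability, so
the separate study of $\bM_N$ and the comparison of $\bar F_N$ with the Laplace
transform are no longer needed. Taking the original norming constants at a new
index is standard for random sample sizes, see e.g.\ \citet{BMZ}, and here it
removes all distinctions between the marginal types of $G$.

A second route is suggested by the remarks that follow Theorem 2.1 in
\citet{HPR}. For iid copies $N_1,N_2,\ldots$ of $N$, one could combine a transfer
theorem for random indices with the joint limit law of $N_1+\cdots+N_n$ and
$\max(N_1,\ldots,N_n)$. For $\alpha<1$ that law belongs to the theory begun by
\citet{Darling} and \citet{CT}. It is treated by \citet{HS} through the mixed
Laplace transform and distribution function that also appears in
\eqref{eq:Pn}. For $\alpha=1$ one would need the weak law of large numbers
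normed by truncated means \citep[Section VII.7]{Feller}. On this route the
analysis is left to the quoted theorems. The Appendix uses none of them. On the
contrary, \eqref{eq:claim} with $\lambda_n=\tau/k_n$ proves the transform version
of these classical limits for $N$.

The individual tools are old. Reading a Laplace transform as a race against an
exponential time, as in \eqref{eq:clock}, is the method of collective marks of
\citet{vD}. Lemma~\ref{lem:I} is a weak form of Potter's bound
\citep[Theorem 1.5.6]{BGT}. Lemma~\ref{lem:II} expresses the slow variation of
the truncated mean, usually deduced from Karamata's theory
\citep[Proposition 1.5.9a]{BGT}. We derive it straight from \eqref{eq:doaN}, so
that the same few lines cover $\alpha=1$, $\alpha>1$ and the Gumbel domain.

\medskip
\noindent\textbf{Concluding remarks.}
The proof does not use the order structure or the dimension of $\R^d$. Suppose
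that the $\bX_i$'s take values in any measurable space, and that $B_k$ are
measurable sets with $\prob^k(\bX_1\in B_k)\to g\in[0,1]$. The same argument shows
that
\[
\prob^n\bigl(\bX_1,\ldots,\bX_N\in B_{k_n},\ N\le\kappa_ny+\varrho_n\bigr)
\]
converges to the limit in Theorem~\ref{theo:main}, with $g$ in place of
$G(\bx)$. The independence of $N$ and the $\bX_i$'s is essential to our
argument, and we do not treat the case of a different sample size in each
coordinate.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{theo:main}}

Let $J=(0,\infty)$ if $H=\Phi_\alpha$ and $J=\R$ if $H=\Lambda$. For $y\in J$ put
\[
h(y)=-\ln H(y),\qquad u_n(y)=\kappa_ny+\varrho_n,\qquad h_n(y)=n\bar F_N(u_n(y)).
\]
By \eqref{eq:doaN} and \eqref{eq:poisson},
\begin{equation}\label{eq:hn}
h_n(y)\to h(y),\qquad y\in J.
\end{equation}
Since $\bar F_N=1$ on $(-\infty,1)$, it follows that, for each $y\in J$, we have
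$u_n(y)\ge1$ for all large $n$.

\subsubsection{Norming constants}

We have $k_n\to\infty$. In regime (I), $\bar F_N>0$ and $\bar F_N(\kappa_n)\to0$
force $\kappa_n\to\infty$. In regime (II), $k_n\ge n$ as soon as $u_n(1)\ge1$.

Fix $\bx\in\R^d$ and $y\in J$, and set $\lambda_n=-\ln F_{\bX}(\bc_n\bx+\bd_n)$
and $\tau=-\ln G(\bx)$, both in $[0,\infty]$. Taking \eqref{eq:doa} along
$k=k_n$ gives
\begin{equation}\label{eq:lambda}
k_n\lambda_n\to\tau.
\end{equation}
Conditioning on $N$ gives
$\prob(\bM_N\le\bc_n\bx+\bd_n,\,N\le u_n(y))=P_n(\lambda_n)$, where
\begin{equation}\label{eq:Pn}
P_n(\lambda)=\E\bigl\{e^{-\lambda N}\indic(N\le u_n(y))\bigr\}.
\end{equation}
From here on, only \eqref{eq:lambda} is used about the sequence $\lambda_n$.

\subsubsection{Preliminary results}

We need one estimate for each regime.

\begin{lem}\label{lem:I}
In regime (I), let $\beta\in(\alpha,1)$. There is $C<\infty$ such that, for all
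large $n$,
\[
h_n(s)\le C\,(y/s)^\beta\,h_n(y),\qquad 0<s\le y.
\]
\end{lem}

\begin{proof}
Let $\phi(t)=t^\beta\bar F_N(t)$. By \eqref{eq:gnedenko},
$\phi(2t)/\phi(t)\to2^{\beta-\alpha}>1$, so there is $t_0>0$ with
$\phi(t)\le\phi(2t)$ for $t\ge t_0$. Let $u\ge t_0$. Any $t\in[t_0,u]$ can be
doubled until it lies in $[u,2u)$, whence
$\phi(t)\le(2u)^\beta\bar F_N(u)=2^\beta\phi(u)$. For $0<t<t_0$ we have
$\phi(t)\le t_0^\beta=\phi(t_0)/\bar F_N(t_0)$. Thus $\phi(t)\le C\phi(u)$ for all
$0<t\le u$, with $C=2^\beta/\bar F_N(t_0)$. Take $t=\kappa_ns$ and $u=\kappa_ny$.
\end{proof}

\begin{lem}\label{lem:II}
In regime (II), let $\mu_n(z)=n\int_0^{u_n(z)}\bar F_N(t)\diff t$. For every
$z\in J$,
\[
\mu_n(z)/k_n\to1\qquad\text{and}\qquad u_n(z)/k_n\to0.
\]
\end{lem}

\begin{proof}
Here $h(s)=s^{-\alpha}$ with $\alpha\ge1$, or $h(s)=e^{-s}$. In either case both
$h(w)$ and $\int_w^1h(s)\diff s$ tend to infinity as $w\downarrow\inf J$. Also,
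$k_n=\lceil\mu_n(1)\rceil\sim\mu_n(1)$ by \eqref{eq:kn}. The functions $h_n$ are
monotone, so \eqref{eq:hn} and bounded convergence give, for every $w\in J$,
\begin{equation}\label{eq:incr}
\frac{\mu_n(1)-\mu_n(w)}{\kappa_n}=\int_w^1h_n(s)\diff s\longrightarrow\int_w^1h(s)\diff s.
\end{equation}
As $\mu_n(w)\ge0$ for large $n$, we get
$\liminf k_n/\kappa_n\ge\int_w^1h(s)\diff s$. Letting $w\downarrow\inf J$ yields
$\kappa_n/k_n\to0$. The first claim now follows from \eqref{eq:incr} with $w=z$.

Since $\bar F_N$ is nonincreasing, $u_n(w)h_n(w)\le\mu_n(w)$ for large $n$.
Therefore
\[
0\le\frac{u_n(z)}{k_n}=\frac{u_n(w)+(z-w)\kappa_n}{k_n}
\le\frac{\mu_n(w)}{k_n\,h_n(w)}+(z-w)\frac{\kappa_n}{k_n}
\longrightarrow\frac1{h(w)}.
\]
Letting $w\downarrow\inf J$ proves the second claim.
\end{proof}

\subsubsection{Conclusion}

Let $V(\tau)$ be the right-hand side of \eqref{eq:Qfre} or \eqref{eq:Qgum}, viewed
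as a function of $\tau=-\ln G(\bx)$. We show that, for any $\lambda_n\ge0$
satisfying \eqref{eq:lambda} with $\tau<\infty$,
\begin{equation}\label{eq:claim}
P_n^n(\lambda_n)\to e^{-V(\tau)}.
\end{equation}
By \eqref{eq:poisson}, it suffices to show that
$R_n:=n\{1-P_n(\lambda_n)\}\to V(\tau)$.

For $\lambda\in[0,\infty)$ and $u>0$,
\[
1-e^{-\lambda N}\indic(N\le u)
=e^{-\lambda u}\indic(N>u)+\int_0^u\lambda e^{-\lambda t}\indic(N>t)\diff t,
\]
because the integral equals $1-e^{-\lambda\min(N,u)}$. Taking expectations, we
obtain for all large $n$
\begin{equation}\label{eq:key}
R_n=e^{-\lambda_nu_n(y)}h_n(y)
+\lambda_n\int_0^{u_n(y)}e^{-\lambda_nt}\,n\bar F_N(t)\diff t.
\end{equation}

\emph{Regime (I).} By \eqref{eq:kn} and \eqref{eq:lambda},
$\sigma_n:=\kappa_n\lambda_n\to\sigma=\tau/\Gamma^{1/\alpha}(1-\alpha)$.
Substitute $t=\kappa_ns$ in \eqref{eq:key}. By \eqref{eq:hn},
Lemma~\ref{lem:I} and dominated convergence,
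\[
R_n=e^{-\sigma_ny}h_n(y)+\sigma_n\int_0^ye^{-\sigma_ns}h_n(s)\diff s
\longrightarrow e^{-\sigma y}y^{-\alpha}+\sigma\int_0^ye^{-\sigma s}s^{-\alpha}\diff s.
\]
The last term equals $\sigma^\alpha\gamma(1-\alpha,y\sigma)$, also when
$\sigma=0$. So the limit is $V(\tau)$.

\emph{Regime (II).} The exponentials in \eqref{eq:key} lie between
$e^{-\lambda_nu_n(y)}$ and $1$, so
\[
e^{-\lambda_nu_n(y)}\{h_n(y)+\lambda_n\mu_n(y)\}\le R_n\le h_n(y)+\lambda_n\mu_n(y).
\]
By \eqref{eq:lambda} and Lemma~\ref{lem:II}, $\lambda_nu_n(y)\to0$ and
$\lambda_n\mu_n(y)\to\tau$. Hence $R_n\to h(y)+\tau=V(\tau)$.

This proves \eqref{eq:claim}, and with it the theorem when $G(\bx)>0$. If
$G(\bx)=0$, then for each $\tau'\in(0,\infty)$ we have $\lambda_n\ge\tau'/k_n$
for large $n$. Since $P_n$ is nonincreasing, \eqref{eq:claim} applied to
$\tau'/k_n$ gives $\limsup P_n^n(\lambda_n)\le e^{-V(\tau')}$. In both regimes
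$V(\tau')\to\infty$ as $\tau'\to\infty$, so $P_n^n(\lambda_n)\to0=Q(\bx,y)$.
\qed

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen(1964)]{BN}
Barndorff-Nielsen, O. (1964). On the limit distribution of the maximum of a
random number of independent random variables.
\emph{Acta Math. Acad. Sci. Hungar.} \textbf{15}, 399--403.

\bibitem[Basrak et~al.(2022)]{BMZ}
Basrak, B., Milin\v{c}evi\'c, N. and \v{Z}ugec, P. (2022). On extremes of random
clusters and marked renewal cluster processes. arXiv:2203.13507.

\bibitem[Berman(1962)]{Berman}
Berman, S. M. (1962). Limiting distribution of the maximum term in sequences of
dependent random variables. \emph{Ann. Math. Statist.} \textbf{33}, 894--908.

\bibitem[Bingham et~al.(1987)]{BGT}
Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987).
\emph{Regular Variation}. Cambridge University Press.

\bibitem[Chow and Teugels(1979)]{CT}
Chow, T. L. and Teugels, J. L. (1979). The sum and the maximum of i.i.d. random
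variables. In \emph{Proceedings of the Second Prague Symposium on Asymptotic
Statistics}, 81--92. North-Holland.

\bibitem[Darling(1952)]{Darling}
Darling, D. A. (1952). The influence of the maximum term in the addition of
independent random variables. \emph{Trans. Amer. Math. Soc.} \textbf{73},
95--107.

\bibitem[Feller(1971)]{Feller}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its
Applications}, Vol. II, 2nd ed. Wiley.

\bibitem[Gnedenko(1943)]{Gnedenko}
Gnedenko, B. V. (1943). Sur la distribution limite du terme maximum d'une
s\'erie al\'eatoire. \emph{Ann. of Math.} \textbf{44}, 423--453.

\bibitem[Hashorva et~al.(2021)]{HPR}
Hashorva, E., Padoan, S. A. and Rizzelli, S. (2021). Multivariate extremes over
a random number of observations. \emph{Scand. J. Stat.} \textbf{48}, 845--880.
Statements and numbering follow the version of arXiv:1712.09577 with this title.

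\bibitem[Hees and Scheffler(2016)]{HS}
Hees, K. and Scheffler, H.-P. (2016). On joint sum/max stability and sum/max
domains of attraction. arXiv:1606.03109.

\bibitem[Resnick(1987)]{Resnick}
Resnick, S. I. (1987). \emph{Extreme Values, Regular Variation, and Point
Processes}. Springer.

\bibitem[van Dantzig(1949)]{vD}
van Dantzig, D. (1949). Sur la m\'ethode des fonctions g\'en\'eratrices.
\emph{Colloques Internationaux du CNRS} \textbf{13}, 29--45.

\end{thebibliography}

\end{document}
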